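\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\tO}{\widetilde O}
\newcommand{\pf}[1]{\noindent\emph{See Appendix~\ref{#1} for the proof.}}

\title{Local Dynamics at Constant Signal and the Exact Warm-Start Transition for Alternating Power Iteration in Spiked Tensor PCA}
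\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze simultaneous alternating power iteration on an asymmetric rank-one spiked tensor of order $d\ge3$, total dimension $N$ and signal strength $\beta$. For noise with four moments, Xiang and Zhang proved local convergence, and convergence from the centered-Gram initializer, when $\beta\gg N^{(d-2)/4}$. We sharpen both results.

Locally, a large constant $\beta$ suffices, even though the injective norm of the noise may be of order $N^{(d-2)/4}$. More generally, under $p\in[2,4]$ moments, an independent start with correlation $\gamma$ converges geometrically to a fixed point with error $O(1/\beta)$ once $\beta\gamma^{d-1}\ge CN^{2/p-1/2}$. The exponent is optimal and does not depend on $d$. The spike and the aspect ratios are arbitrary.

For the centered-Gram initializer, let $\theta$ be $\beta^2$ divided by its value at the spectral threshold of the unfoldings. Under four moments, one sweep attains error $O(1/\beta)$ whenever $\liminf\theta>1$. For Gaussian noise, $3\log\log N$ sweeps succeed even at and slightly below the spectral threshold, where the initializer is asymptotically orthogonal to the spike. The transition occurs at $1-\theta\asymp N^{-1/4}$, and the limiting success probability is the tail of a product of $d$ independent absolute Gaussians.
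\end{abstract}

\section{Introduction}

Power iteration is the basic method for fitting a rank-one tensor \cite{DDV}, and the spiked model of Montanari and Richard \cite{MR} is the usual setting for its statistical analysis. Two signal strengths matter: the one at which the iteration converges once it is correlated with the spike, and the one at which a spectral initializer supplies enough correlation. Xiang and Zhang \cite{XZ} gave a single sufficient condition for both. We show that the two strengths are far apart, and we locate each of them.

Fix $d\ge3$ and deterministic unit vectors $x_i\in\R^{n_i}$. Put $X=(x_1,\dots,x_d)$, $N=\sum_in_i$ and $P=\prod_in_i$. We observe
\[
T=\beta\,x_1\otimes\cdots\otimes x_d+Z,\qquad Z=N^{-1/2}W.
\]
For a tensor $B$ and a tuple $V=(v_1,\dots,v_d)$, let $B(V)$ be the full contraction and let $B_i(V)\in\R^{n_i}$ be the contraction with all vectors except $v_i$. The injective norm $\|B\|_\inj$ is the maximum of $|B(V)|$ over unit tuples. The algorithm is
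\[
U_{t+1}=\cA(U_t),\qquad \cA(U)_i=\frac{T_i(U)}{\|T_i(U)\|}.
\]
Changing the sign of an input only changes signs of outputs. We therefore regard $\cA$ as a map on tuples of lines, and set
\[
\dist(U,V)=\max_i\sin\angle(u_i,v_i),\qquad \delta(U)=\dist(U,X).
\]

\paragraph{Assumptions and signal scales.}
The local theory assumes, for some $p\in[2,4]$, that
\begin{equation}\tag{$\mathrm M_p$}\label{Mp}
\text{the entries of $W$ are independent and centered, with $L^p$ norms at most $\kappa$.}
\end{equation}
The centered-Gram results assume $n_i\asymp N$ and i.i.d.\ entries of variance one. The respective scales are
\[
\Lambda=N^{2/p-1/2},\qquad \theta=\frac{N\beta^2}{\sqrt P}.
\]
Thus $\Lambda=1$ when $p=4$. When $n_i\asymp N$, the hypothesis $\beta/N^{(d-2)/4}\to\infty$ of \cite{XZ} means $\theta\to\infty$. We write w.h.p.\ for ``with probability tending to one''.

\begin{center}\small
\begin{tabular}{@{}llll@{}}
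\toprule
Result & Noise & Condition in \cite{XZ} & Condition here\\
\midrule
Attracting fixed point & four moments & $\beta\gg N^{(d-2)/4}$ & $\beta\ge C$\\
Independent warm start & four moments & $\beta\gamma^{d-1}\gg N^{(d-2)/4}$ & $\beta\gamma^{d-1}\ge C$\\
Independent warm start & $2\le p<4$ & not covered & $\beta\gamma^{d-1}\ge C\Lambda$\\
Centered-Gram start & four moments & $\theta\to\infty$ & $\liminf\theta>1$\\
Centered-Gram start & Gaussian & $\theta\to\infty$ & $\theta\ge1-o(N^{-1/4})$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Summary of results.}
Theorem~\ref{thm:local} removes the factor $N^{(d-2)/4}$ from the local theory. The obstacle is that a single large noise entry can destroy contraction on every Euclidean ball of fixed radius. We instead use a basin defined by a weighted $\ell_q$ norm. On this basin the noise tensor acts like a random matrix, and the orbit never leaves it.

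Theorem~\ref{thm:gram} extends the main theorem of \cite{XZ} from $\theta\to\infty$ to $\liminf\theta>1$ under the same noise assumptions. It also improves the contraction factor to $O(1/\beta)$ and identifies the limit as the best rank-one approximation. Theorem~\ref{thm:window} finds the exact transition for Gaussian noise. Its proof rests on a coupling: a bounded change of $W$ in injective norm makes the same-sample initializer essentially independent of the tensor.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Informal main theorem.}
Under four moments, the iteration converges geometrically to a fixed point with error $\OP(1/\beta)$. It does so from an independent start when $\beta\gamma^{d-1}$ is large, and from the centered-Gram start when $\liminf\theta>1$. For Gaussian noise and $\theta=1-sP^{-1/(4d)}$ with $s\ge0$, the centered-Gram start succeeds within $3\log\log N$ sweeps with limiting probability
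\[
\Pb\{|g_1g_2\cdots g_d|>s^d\},\qquad g_1,\dots,g_d\ \text{i.i.d.\ standard normal}.
\]
\end{minipage}}
\end{center}

\paragraph{Related work.}
The closest work is \cite{XZ}. We take from it the formulation, the separation of local dynamics from initialization, and the device of deleting a noise slice while keeping the spike. For Gaussian noise, warm starts at constant $\beta$ were already analyzed in \cite{MR}, using $\|Z\|_\inj=O(1)$. Auddy and Yuan \cite{AY} treat heavy tails. With more than four moments and $\theta$ above a large constant, they obtain error $O(1/\beta)$ after $O(\log N)$ sweeps. Their recursion is also governed by $\|Z\|_\inj$, and under fewer moments they use just one sweep on a split sample. Sharper injective-norm estimates, such as those of \cite{LP}, cannot give Theorem~\ref{thm:local}, because that norm is at least the largest entry.

The spectral threshold $\theta=1$ is due to Ben Arous, Huang and Huang \cite{BHH} and Feldman \cite{Fel}. Feldman and Donoho \cite{FD} showed that power iteration upgrades partial recovery by unfolding to asymptotically exact recovery. The constant $1$ in Theorem~\ref{thm:gram} is therefore known. That theorem adds the one-sweep error and the convergence rate for arbitrary spikes under four moments. Theorem~\ref{thm:window} covers a regime in which unfolding gives no partial recovery at all. Its threshold concerns this particular algorithm; slower polynomial-time methods reach smaller constants in the symmetric Gaussian model \cite{Li,KX}.

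Several tools are borrowed. Leave-one-out sequences were used to confine an iteration to a region of contraction by Zhong and Boumal \cite{ZB} and by Ma, Wang, Chi and Chen \cite{MWCC}. Gaussian conditioning \cite{Bol} was applied to tensor power iteration from independent starts in \cite{HHYC,WZ}, where the overlap recursion and the critical scale $\beta\gamma^{d-2}\asymp1$ appear. The subcritical overlap law in Lemma~\ref{lem:wishart} is an additive-spike counterpart of a result of Bloemendal, Knowles, Yau and Yin \cite{BKYY}.

\paragraph{Organization.}
Section~\ref{sec:local} develops the local theory, and Section~\ref{sec:examples} shows that its scales are optimal. Section~\ref{sec:gram} treats the centered-Gram start. Appendices~\ref{app:local}--\ref{app:gram} give the proofs in the same order.

\section{Fixed-order local theory}\label{sec:local}

Assume \eqref{Mp}, and define $q\in[4,\infty]$ by $1/p+1/q=1/2$. Fix a deterministic unit tuple $U_0$ with $\min_i|\langle u_{0,i},x_i\rangle|\ge\gamma>0$. A random start independent of $W$ is covered by conditioning on it. Unmarked norms are Euclidean norms of vectors or operator norms of matrices.

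\subsection{Local coordinates and a weighted basin}

For $v\in\R^{n_i}$ define
\[
\pi_i(a)=x_i(a)^2+u_{0,i}(a)^2+\frac1N,\qquad
[v]=\Bigl\|\bigl(v(a)\,\pi_i(a)^{-1/p}\bigr)_a\Bigr\|_q .
\]
The mode will be clear from the context. This norm is increasing in each $|v(a)|$. H\"older's inequality, the bound $\sum_a\pi_i(a)\le3$, and $q\ge p\ge2$ give
\begin{equation}\label{eq:norm}
[x_i]\le1,\qquad [u_{0,i}]\le1,\qquad
\tfrac12\|v\|\le[v]\le N^{1/p}\|v\|_p\le N^{1/p}\|v\|.
\end{equation}

A tuple $z=(z_1,\dots,z_d)$ represents the lines spanned by $x_i+z_i$. Write $\|z\|=\max_i\|z_i\|$, and set
\[
\cB=\{z:\max_i[z_i]\le1/6\},\qquad
\psi(z)_i=\frac{x_i+z_i}{1+\langle x_i,z_i\rangle},\qquad
\Phi(z)_i=\frac{Z_i(\psi(z))}{\beta}.
\]
On $\cB$ we have $\|z\|\le1/3$. Since $T_i(\psi(z))=\beta(x_i+\Phi(z)_i)$, the map $\Phi$ represents $\cA$.

\subsection{The noise event}

\begin{definition}
Let $\cF(L)$ be the event that, for all $i\ne j$ and all tuples $V$,
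\begin{equation}\label{eq:event}
|Z(V)|\le L\Lambda\,\|v_i\|\,\|v_j\|\prod_{k\ne i,j}[v_k].
\end{equation}
\end{definition}

\begin{proposition}[Verification of the event]\label{prop:event}
We have $\Pb(\cF(L)^c)\le C\kappa/L$, where $C$ depends only on $d$ and $p$.
\end{proposition}
\pf{app:event}

The two Euclidean slots in \eqref{eq:event} are what a Lipschitz estimate needs: one for the output and one for the perturbation.

\subsection{Contraction and convergence}

\begin{lemma}[Two-point contraction]\label{lem:contract}
Put $\rho=5d\,2^dL\Lambda/\beta$. On $\cF(L)$ we have $\|\Phi(z)-\Phi(z')\|\le\rho\|z-z'\|$ for all $z,z'\in\cB$.
\end{lemma}
\pf{app:contract}

The contraction is Euclidean while the basin is not, so $\Phi$ need not map $\cB$ into itself. The next result replaces the self-map property. Let $v_{0,i}=u_{0,i}/\langle u_{0,i},x_i\rangle$. The orbit of $U_0$ is represented by $z_1=(Z_i(V_0)/\beta)_i$ and $z_{t+1}=\Phi(z_t)$.

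\begin{proposition}[The orbit stays in the basin]\label{prop:stay}
Suppose $\rho\gamma^{1-d}\le1/48$. Then
\[
\Pb\{\cF(L)\text{ holds and }z_t\notin\cB\text{ for some }t\ge1\}
\le\frac{C_{d,p}\,\kappa\Lambda}{\beta\gamma^{d-1}}.
\]
The same bound holds, with the same basin, for the orbit of $X$.
\end{proposition}
\pf{app:stay}

\begin{theorem}[Local dynamics and independent warm starts]\label{thm:local}
Assume \eqref{Mp} and let $\varepsilon>0$. There are positive constants $C_0,C,c$, depending only on $d,p,\kappa,\varepsilon$, with the following property. If
\[
\beta\gamma^{d-1}\ge C_0\Lambda,
\]
then with probability at least $1-\varepsilon$ all of the following hold.
\begin{enumerate}
\item[(a)] The orbit of $X$ converges to a fixed point $U_\star$, and $\delta(U_\star)\le C/\beta$.
\item[(b)] The orbit of $U_0$ is well defined, and for every $t\ge1$,
\[
\dist(U_t,U_\star)\le\frac{C}{\beta\gamma^{d-1}}\Bigl(\frac{C\Lambda}{\beta}\Bigr)^{t-1},
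\qquad\text{where }\frac{C\Lambda}\beta\le\frac12.
\]
\item[(c)] Put $r=c\min\{1,(\beta/N^{d/p-1/2})^{1/(d-2)}\}$. Every tuple $V$ with $\eta:=\dist(V,U_\star)\le r$, even one depending on $W$, satisfies
\[
\dist(\cA(V),U_\star)\le\frac{C\Lambda}{\beta}\bigl(1+N^{1/p}\eta\bigr)^{d-2}\eta\le\frac\eta2 .
\]
\end{enumerate}
\end{theorem}
\pf{app:thmlocal}

By (a), the limit does not depend on the initializer. We write $U_\star$ for this point throughout.

\section{Worked examples and scale accounting}\label{sec:examples}

Take $p=4$. Parts (a) and (b) of Theorem~\ref{thm:local} then involve no dimension, and their probability tends to one if $\beta\gamma^{d-1}\to\infty$ at any rate. In the regime of \cite{XZ}, part (c) gives a Euclidean basin of constant radius. The basin obtained there has radius $o(N^{-(d-2)/4})$.

The factor $\gamma^{d-1}$ is necessary for entry in one sweep. Indeed, for Gaussian noise, $n_i\asymp N$ and overlaps equal to $\gamma$, the first update is $\beta\gamma^{d-1}x_i$ plus a Gaussian vector with norm of order one. The next two examples show that the powers of $N$ are also optimal in the class \eqref{Mp}.

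\begin{proposition}[Optimality of the local scales]\label{prop:sharp}
Let $n_i=n$, $x_i=e_1$ and $p\in[2,4]$. For each statement below there is a noise satisfying \eqref{Mp} with $\kappa=1$ for which the statement holds with probability at least $e^{-1}-o(1)$.
\begin{enumerate}
\item[(a)] If $\beta<n^{2/p}/\sqrt N$, then for any given $\gamma<1$ there is a start, independent of $W$ and with overlaps at least $\gamma$, such that $\delta(U_t)\to1$.
\item[(b)] We have $U_\star=X$, and some start within distance $2(\beta\sqrt N/n^{d/p})^{1/(d-2)}$ of $X$ has $\delta(U_t)\to1$.
\end{enumerate}
\end{proposition}
\pf{app:sharp}

In particular, at $p=4$ and constant $\beta$, the largest attracted Euclidean ball can have radius of order $N^{-1/4}$. An independent start at constant distance converges nonetheless.

\section{Centered-Gram warm starts}\label{sec:gram}

Now assume $n_i\asymp N$. Let $T_{(i)}$ be the mode-$i$ unfolding, and let $u_{0,i}$ be a leading unit eigenvector of
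\[
T_{(i)}T_{(i)}^\top-\frac{P}{n_iN}I .
\]
The same tensor is used for initialization and for every sweep. In this section $[\,\cdot\,]$ is the norm with $p=q=4$ and the deterministic weights $\pi_i(a)=2x_i(a)^2+1/N$. These are the weights attached to the start $X$.

\subsection{One-sweep entry under finite fourth moments}

\begin{proposition}[Correlation and delocalization]\label{prop:deloc}
Let the entries of $W$ be i.i.d.\ with a fixed law of mean zero, variance one and finite fourth moment. If $\liminf\theta>1$, then for some $c>0$,
\[
\min_i\langle u_{0,i},x_i\rangle^2\ge c\quad\text{w.h.p.},\qquad \max_i[u_{0,i}]=\OP(1).
\]
\end{proposition}
\pf{app:deloc}

Because \eqref{eq:event} is uniform in $V$, the second estimate bounds the first-sweep noise despite the dependence between $U_0$ and $W$.

\begin{theorem}[Convergence above the spectral threshold]\label{thm:gram}
Under the assumptions of Proposition~\ref{prop:deloc}, for every $\varepsilon>0$ there is $C$ such that, for large $N$ and with probability at least $1-\varepsilon$,
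\[
\delta(U_t)\le\frac C\beta,\qquad \dist(U_t,U_\star)\le\Bigl(\frac C\beta\Bigr)^t\qquad\text{for all }t\ge1.
\]
Moreover, w.h.p.\ $U_\star$ is the unique maximizer of $|T(U)|$ over unit tuples, up to signs.
\end{theorem}
\pf{app:thmgram}

\subsection{Same-sample decoupling for Gaussian noise}

Write $\xi=\tO(a_N)$ if, for every $\varepsilon>0$, $|\xi|\le N^\varepsilon a_N$ w.h.p. For a symmetric matrix $M$ with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, put $Q(M)=\sum_{k\ge2}(\mu_1-\mu_k)^{-2}$.

\begin{lemma}[A spiked long Wishart matrix]\label{lem:wishart}
Let $n\in\{n_1,\dots,n_d\}$ and $K=P/n-1$, and let $B$ be an $n\times K$ standard Gaussian matrix. For a bounded deterministic sequence $\vartheta$, let $u$ be the leading unit eigenvector of
\[
M=(BB^\top-KI)/\sqrt P+\vartheta e_1e_1^\top .
\]
There is a standard normal variable $g$, with $|g|$ a function of $BB^\top$, such that
\[
Q(M)=\tO(N^{4/3}),\qquad
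\frac1{|u(1)|}=\frac{\sqrt n\,(1-\vartheta)_+}{|g|}+\tO(N^{1/6}).
\]
The first bound holds simultaneously for all real $\vartheta$.
\end{lemma}
\pf{app:wishart}

\begin{proposition}[Decoupling]\label{prop:couple}
Let $W$ be standard Gaussian and $\theta\asymp1$. One can couple $W$ with a standard Gaussian tensor $\widetilde W$ and unit vectors $\tilde u_1,\dots,\tilde u_d$ so that $\widetilde W,\tilde u_1,\dots,\tilde u_d$ are independent and the following hold. With $\tilde\gamma_i=\langle\tilde u_i,x_i\rangle>0$, independent standard normal variables $g_i$, and suitable signs of the $u_{0,i}$,
\begin{align}
\|W-\widetilde W\|_\inj&=\OP(1),\label{eq:c1}\\
\|u_{0,i}-\tilde u_i\|&\le N^{-1/20}(N^{-1/4}+\tilde\gamma_i)\quad\text{w.h.p.},\label{eq:c2}\\
1/\tilde\gamma_i&=\sqrt{n_i}\,(1-\theta)_+/|g_i|+\oP(N^{1/4}).\label{eq:c3}
\end{align}
\end{proposition}
\pf{app:couple}

\subsection{The exact transition}

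\begin{theorem}[Transition below the spectral threshold]\label{thm:window}
Let $W$ be standard Gaussian and $\theta\asymp1$, and suppose that
\[
(1-\theta)_+\,P^{1/(4d)}\longrightarrow s\in[0,\infty].
\]
Put $F_d(s)=\Pb\{|g_1\cdots g_d|>s^d\}$, with $g_i$ i.i.d.\ standard normal. There is a constant $C$ such that
\begin{equation}\label{eq:success}
\Pb\{\delta(U_t)\le C/\beta\text{ for all }t\ge3\log\log N,\text{ and }U_t\to U_\star\}\longrightarrow F_d(s).
\end{equation}
For all integers $t_N$ with $3\log\log N\le t_N=o(\log N)$,
\begin{equation}\label{eq:failure}
\Pb\Bigl\{\max_{t\le t_N}\max_i|\langle u_{t,i},x_i\rangle|\le N^{-1/5}\Bigr\}\longrightarrow1-F_d(s).
\end{equation}
\end{theorem}
\pf{app:window}

On these time scales the algorithm therefore succeeds w.h.p.\ if and only if $\theta\ge1-o(N^{-1/4})$. This includes $\theta=1$, where the initial overlaps tend to zero \cite[Theorem 1.2]{Fel}. For $0<s<\infty$ the initial overlaps are of order $N^{-1/4}$, and success still has positive probability.

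\section{Conclusion}

The local dynamics of alternating power iteration are governed by the scale $N^{2/p-1/2}$ of a random matrix, whatever the order of the tensor. Under four moments, the scale $N^{(d-2)/4}$ is needed only for initialization. At that scale the iteration can amplify a spectral estimate whose correlation vanishes, which moves the transition below the spectral threshold.

We have not determined the best constant in Theorem~\ref{thm:local}. Theorem~\ref{thm:window} is proved only for Gaussian noise, and its negative half only for $o(\log N)$ sweeps. Symmetric tensors and sequential updates are not treated.

\appendix

\section{Proofs for Section~\ref{sec:local}: local theory}\label{app:local}

We use four standard facts.

\emph{Moments.} Let $\xi_k$ be independent and $p\ge2$. Rosenthal's inequalities give $\|\sum c_k\xi_k\|_{L^p}\le C\|c\|\max_k\|\xi_k\|_{L^p}$ for centered variables, and $\E(\sum\xi_k)^p\le C\sum\E\xi_k^p+C(\sum\E\xi_k)^p$ for nonnegative ones.

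\emph{Maxima.} Suppose each of $S_1,\dots,S_J$ is a sum of independent variables in $[0,b]$ and has mean at most $m$. Then $\E e^{S_j/b}\le e^{2m/b}$, so
\begin{equation}\label{eq:max}
\E\max_jS_j\le2m+b\log J.
\end{equation}

\emph{Sub-Gaussian arrays.} An $m_1\times\cdots\times m_k$ array of independent, centered, uniformly sub-Gaussian entries has injective norm at most $C(\sum m_j)^{1/2}$, outside an event of probability $e^{-\sum m_j}$ \cite{TS}.

\emph{Matrices.} For independent centered entries, Lata{\l}a's theorem \cite{Lat} states that
\[
\E\|(\xi_{ab})\|\le C\Bigl(\max_a\bigl(\textstyle\sum_b\E\xi_{ab}^2\bigr)^{1/2}+\max_b\bigl(\sum_a\E\xi_{ab}^2\bigr)^{1/2}+\bigl(\sum_{a,b}\E\xi_{ab}^4\bigr)^{1/4}\Bigr).
\]
If both dimensions are at most $N$ and $2\le p\le4$, it follows that
\begin{equation}\label{eq:latala}
\E\|(\xi_{ab})\|\le CN^{2/p}\max_{a,b}\|\xi_{ab}\|_{L^p}.
\end{equation}
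To see this, normalize the maximum to one, truncate at $N^{2/p}$ and recenter. The bounded part has fourth moments $O(N^{8/p-2})$. The expected sum of the absolute entries of the remainder is $O(N^{2/p})$.

\subsection{Proof of Proposition~\ref{prop:event}}\label{app:event}

\begin{lemma}[Mixed-norm bound]\label{lem:mixed}
Index a tensor $Y$ by $(a,b,k)$, where $k$ collects the indices of modes $3,\dots,d$. Suppose its entries are independent and centered, and $\sum_k\E|Y_{abk}|^p\le1$ for every $a,b$. Then
\[
\E\sup_{\|v_3\|_q,\dots,\|v_d\|_q\le1}\|Y(\cdot,\cdot,v_3,\dots,v_d)\|\le C_{d,p}N^{2/p}.
\]
\end{lemma}

\begin{proof}
By Gaussian symmetrization we may multiply the entries by independent standard normal variables $g_{abk}$. Write $v=v_3\otimes\cdots\otimes v_d$, so that $\|v\|_\infty\le\|v\|_q\le1$. Put $B=N^{2/(3p)}$.

\emph{Large entries.} The contribution of entries with $|Y_{abk}|>B$ is dominated entrywise by
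\[
A_{ab}=\sum_k|g_{abk}Y_{abk}|\one\{|Y_{abk}|>B\}.
\]
These variables are independent, $\E A_{ab}\le B^{1-p}\le1$, and $\|A_{ab}\|_{L^p}\le C$ by Rosenthal's inequality. Applying \eqref{eq:latala} to $A-\E A$ gives $\E\|A\|\le CN^{2/p}+NB^{1-p}$. The last term equals $N^{(p+2)/(3p)}$, which is at most $N^{2/p}$.

\emph{Small entries, finitely many vectors.} For an arbitrary vector $v$, let
\[
G(v)_{ab}=\sum_kg_{abk}Y_{abk}\one\{|Y_{abk}|\le B\}v_k .
\]
Given $Y$, these entries are independent Gaussians. If $\|v\|_q\le1$, H\"older's inequality bounds their standard deviations by $\|Y_{ab\cdot}\|_p$. By the contraction principle,
\[
\E_g\|G(v)\|\le m(Y):=\E_g\bigl\|\bigl(g_{ab}\|Y_{ab\cdot}\|_p\bigr)_{a,b}\bigr\|,
\]
and \eqref{eq:latala} gives $\E m(Y)\le CN^{2/p}$.

Let $\ell=(\log N)^{-1/p}$ and
\[
M_1=\max_{a,b}\sum_k|Y_{abk}|^p\one\{|Y_{abk}|\le\ell\},\qquad
M_2=\max_{a,b}\sum_kY_{abk}^2\one\{\ell<|Y_{abk}|\le B\}.
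\]
The sums have means at most $1$ and $\ell^{2-p}\le\log N$, respectively. By \eqref{eq:max}, $\E M_1\le4$ and $\E M_2\le CB^2\log N$. If also $\|v\|_\infty\le\tau$, every entry of $G(v)$ has conditional standard deviation at most $M_1^{1/p}+\tau M_2^{1/2}$. Hence, for any finite deterministic set $\mathcal V$ of such vectors, Gaussian concentration gives
\begin{equation}\label{eq:finite}
\E\max_{v\in\mathcal V}\|G(v)\|\le CN^{2/p}+C\bigl(1+\tau B\sqrt{\log N}\bigr)\sqrt{\log|\mathcal V|}.
\end{equation}

\emph{Small entries, all product vectors.} Take a $1/(2d)$-net of each $\ell_q$ unit ball in its own norm. By multilinearity, at the cost of a factor two it suffices to consider the resulting $e^{CN}$ product vectors.

Put $\tau_j=N^{-j/(4q)}$, and split each such vector as $v^0+v^1+v^2+v^3$. For $j\le2$, the part $v^j$ keeps the coordinates with modulus in $(\tau_{j+1},\tau_j]$, and $v^3$ keeps the rest. If $q=\infty$, only $v^3$ is present.

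The parts $v^3$ form a set of log-cardinality at most $CN$. For $j\le2$, the part $v^j$ has at most $N^{(j+1)/4}$ nonzero coordinates. On each possible support, take a $1/2$-net of the body $\{\|v\|_q\le1,\ \|v\|_\infty\le\tau_j\}$ in its own norm. This costs another factor two and gives log-cardinality at most $CN^{(j+1)/4}\log N\le CN$.

Thus \eqref{eq:finite} bounds the contribution of each $j\le3$ by
\[
CN^{2/p}+C\sqrt N+C\tau_jBN^{(j+1)/8}\log N .
\]
The power of $N$ in the last term is $\frac{j}{4p}+\frac2{3p}+\frac18\le\frac{23}{12p}<\frac2p$. This proves the lemma.
\end{proof}

For $(i,j)=(1,2)$, apply the lemma to
\[
Y_{abk}=(3^d\kappa)^{-1}W_{abk}\prod_{l\ge3}\pi_l(k_l)^{1/p}.
\]
Its hypothesis holds because $\sum_a\pi_l(a)\le3$. So the best constant $L$ in \eqref{eq:event} for this pair has expectation at most $C\kappa$. Sum over the pairs and apply Markov's inequality. \qed

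\subsection{Proof of Lemma~\ref{lem:contract}}\label{app:contract}

On $\|z\|\le1/3$ we have $\|\psi(z)\|\le2$. The derivative of $\psi$ in mode $i$ is
\[
h\longmapsto\frac{h-\langle x_i,h\rangle\psi(z)_i}{1+\langle x_i,z_i\rangle},
\]
so $\psi$ is $5$-Lipschitz there. On $\cB$ we also have $[\psi(z)_i]\le\frac32\cdot\frac76\le2$.

Expand $Z_i(\psi(z))-Z_i(\psi(z'))$ by changing one mode $j$ at a time. Apply \eqref{eq:event} with Euclidean slots $i$ and $j$. Each of the $d-1$ terms has norm at most $5\cdot2^{d-2}L\Lambda\|z-z'\|$. \qed

\subsection{Proof of Proposition~\ref{prop:stay}}\label{app:stay}

Put $\sigma=\beta\gamma^{d-1}$ and $\rho_0=\rho\gamma^{1-d}$. Let $\Pi$ be the Euclidean projection onto the compact convex set $\cB$, which acts mode by mode. It is $1$-Lipschitz. It keeps zero coordinates equal to zero, because setting a coordinate to zero does not increase $[\,\cdot\,]$. Define the projected orbit by
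\[
\hat z_{t+1}=\Pi\bigl((Z_j(V_t)/\beta)_j\bigr),\qquad V_{t+1}=\psi(\hat z_{t+1}),\qquad t\ge0.
\]
It suffices to show that the projection is never active.

For $\alpha=(i,a)$, let $Z^\alpha$ be $Z$ with the slice whose $i$th index is $a$ set to zero. Define $\hat z^\alpha_t$ and $V^\alpha_t$ from $Z^\alpha$ in the same way, with $V_0^\alpha=V_0$. Let $\cF^\alpha$ be the event that \eqref{eq:event} holds for $Z^\alpha$. Deleting the slice is equivalent to setting $v_i(a)=0$, so $\cF(L)\subseteq\cF^\alpha$. The event $\cF^\alpha$ and the whole sequence $(V_t^\alpha)$ are independent of the deleted slice.

\emph{Step 1: a moment bound uniform in time.} Put
\[
\xi_i(a)=\one_{\cF^\alpha}\,\beta^{-1}\sup_{t\ge0}|Z_i(V^\alpha_t)(a)| .
\]
On $\cF^\alpha$, Lemma~\ref{lem:contract} gives $\|\hat z^\alpha_{t+1}-\hat z^\alpha_t\|\le2^{1-t}$ for $t\ge1$. Hence the tensors $J_t=\bigotimes_{j\ne i}v^\alpha_{t,j}$ satisfy
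\[
\|J_0\|_F+\sum_{t\ge0}\|J_{t+1}-J_t\|_F\le C\gamma^{1-d}.
\]
The quantity $Z_i(V_t^\alpha)(a)$ is the inner product of $J_t$ with the deleted slice. Bound the supremum by the initial term plus the sum of the absolute increments. Condition on the entries outside the slice, and apply the inequalities of Minkowski and Rosenthal. This gives $\|\xi_i(a)\|_{L^p}\le C\kappa/(\sigma\sqrt N)$. By \eqref{eq:norm},
\begin{equation}\label{eq:xi}
\E\,[\xi_i]\le N^{1/p}\Bigl(\sum_a\E\,\xi_i(a)^p\Bigr)^{1/p}\le\frac{C\kappa\Lambda}{\sigma}.
\end{equation}

\emph{Step 2: comparison of the orbits.} Work on $\cF(L)$, and let
\[
D_t=\beta^{-1}\max_j\|Z_j(V_t)-Z^\alpha_j(V^\alpha_t)\|,\qquad D_{-1}=0.
\]
Since $\|\hat z_t-\hat z_t^\alpha\|\le D_{t-1}$ for $t\ge1$, Lemma~\ref{lem:contract} yields
\[
D_t\le\rho D_{t-1}+\beta^{-1}\max_j\|(Z-Z^\alpha)_j(V^\alpha_t)\| .
\]
For $j=i$ the last term is at most $\xi_i(a)$. For $j\ne i$, use \eqref{eq:event} with $e_a$ in slot $i$. The term is then at most
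\[
\beta^{-1}L\Lambda\,|v^\alpha_{t,i}(a)|\prod_{k\ne i,j}[v^\alpha_{t,k}].
\]
At $t=0$ this is at most $\rho_0|u_{0,i}(a)|$. For $t\ge1$ we have $\hat z^\alpha_{t,i}(a)=0$, so $|v^\alpha_{t,i}(a)|\le\frac32|x_i(a)|$ and the term is at most $\rho_0|x_i(a)|$.

The $a$th coordinate of $Z_i^\alpha(V_t^\alpha)$ vanishes. Summing the recursion therefore gives, for all $t$,
\[
\beta^{-1}|Z_i(V_t)(a)|\le D_t\le2\xi_i(a)+2\rho_0\bigl(|x_i(a)|+|u_{0,i}(a)|\bigr).
\]
This holds for every $(i,a)$. By monotonicity of the norm and \eqref{eq:norm},
\[
[Z_i(V_t)/\beta]\le2[\xi_i]+4\rho_0 .
\]
The right side is at most $1/6$ unless $[\xi_i]>1/24$. Markov's inequality and \eqref{eq:xi} complete the proof. For the orbit of $X$, replace $V_0$ by $X$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:thmlocal}

Choose $L$ so that $\Pb(\cF(L)^c)\le\varepsilon/4$. For large $C_0$, Proposition~\ref{prop:stay} keeps both orbits in $\cB$, outside a further event of probability $\varepsilon/2$.

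The contraction $\Pi\circ\Phi$ of $\cB$ has a unique fixed point $z_\star$, and both orbits converge to it. They obey $z_{t+1}=\Phi(z_t)$, so $\Phi(z_\star)=z_\star$. Moreover,
\[
\|z_\star\|\le2\|\Phi(0)\|,\qquad \|z_t-z_\star\|\le\rho^{t-1}(\|z_1\|+\|z_\star\|).
\]
Independence of the entries gives $\E\|\Phi(0)_i\|^2\le\kappa^2/\beta^2$ and $\E\|z_{1,i}\|^2\le\kappa^2/(\beta\gamma^{d-1})^2$. The distance between the tuples of lines represented by $z$ and $z_\star$ is at most $\frac32\|z-z_\star\|$. Markov's inequality now proves (a) and (b).

For (c), take $c\le1/8$, scale $V$ so that $\langle v_i,x_i\rangle=1$, and put $V_\star=\psi(z_\star)$. The overlaps of $U_\star$ with $X$ are at least $1/2$ in modulus. With suitable signs, the unit representatives of $V$ and $U_\star$ differ by at most $\sqrt2\eta\le1/4$. Hence $\|V-V_\star\|\le17\eta$, and \eqref{eq:norm} gives $[v_k]\le2+17N^{1/p}\eta$. Changing one mode at a time, as in Lemma~\ref{lem:contract}, we get
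\[
\|Z_i(V)/\beta-z_{\star,i}\|\le17dL\Lambda\beta^{-1}(2+17N^{1/p}\eta)^{d-2}\eta .
\]
This gives the first inequality in (c). For $\eta\le r$, its coefficient is at most $2^{d-2}C(C_0^{-1}+c^{d-2})$. This is at most $1/2$ for large $C_0$ and small $c$. The same estimate shows that $x_i+Z_i(V)/\beta\ne0$, so $\cA(V)$ is well defined. \qed

\section{Proofs for Section~\ref{sec:examples}: worked examples}\label{app:sharp}

Take $m=2$ for part (a) of Proposition~\ref{prop:sharp}, and $m=d$ for part (b). Consider the entries whose first $m$ indices are at least $2$ and whose other indices equal $1$. Let each be $\pm n^{m/p}$ with probability $n^{-m}/2$ per sign, and zero otherwise. Set all remaining entries to zero. Then \eqref{Mp} holds with $\kappa=1$. With probability tending to $e^{-1}$, exactly one entry of $Z$ is nonzero. Call its position $(a_1,\dots,a_d)$ and its value $\mu$, so that $|\mu|=n^{m/p}/\sqrt N$.

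(a) Choose $u_{0,1},u_{0,2}$ independently and uniformly from the cap $\{u:u(1)\ge\gamma\}$, and let $u_{0,k}=e_1$ for $k\ge3$. The ratios $r_i=u_i(a_i)/u_i(1)$, $i=1,2$, evolve by
\[
(r_1,r_2)\longmapsto(\mu/\beta)(r_2,r_1).
\]
The other modes stay on the line of $e_1$ as long as $\beta+\mu r_1r_2\ne0$, which almost surely holds at all times. Since $|\mu|>\beta$, both ratios diverge.

(b) Here $X$ is a fixed point. Start from $v_i=e_1+r_0e_{a_i}$, which is within distance $r_0$ of $X$. The common modulus of the ratios obeys $r_{t+1}=(|\mu|/\beta)r_t^{d-1}$. It diverges whenever $r_0>(\beta/|\mu|)^{1/(d-2)}$. \qed

\section{Proofs for Section~\ref{sec:gram}: centered-Gram warm starts}\label{app:gram}

Put $Y=\sqrt N\,T$ and $\lambda=\sqrt N\beta=\sqrt\theta\,P^{1/4}$.

\subsection{Proof of Proposition~\ref{prop:deloc}}\label{app:deloc}

Fix a mode and drop its index. Regard $W$ as an $n\times K$ matrix with $nK=P$, and let $y$ be the tensor product of the other planted vectors. The initializer $u$ is a leading eigenvector of
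\[
M=H+\theta xx^\top+xb^\top+bx^\top,\qquad
H=\frac{WW^\top-KI}{\sqrt P},\qquad b=\frac{\lambda Wy}{\sqrt P}.
\]
Here $\|b\|=\OP(\theta/\beta)=\oP(\theta)$.

We use two published results for $n\to\infty$ and $n/K\to0$. First, under our moment assumptions, $\lambda_{\max}(H)\to2$ in probability \cite{CP}. Second, suppose in addition that the entries are bounded and $\log K\asymp\log n$. Then, for deterministic unit $x$ and fixed $z>2$,
\[
x^\top(z-H)^{-1}x\longrightarrow\tfrac12\bigl(z-\sqrt{z^2-4}\bigr)
\]
in probability \cite[Theorem 2.5 and Remark 2.7]{BEKYY}. For bounded entries and fixed $\theta_0>1$, the eigenvalue equation $\theta_0x^\top(z-H)^{-1}x=1$ therefore gives $\lambda_{\max}(H+\theta_0xx^\top)\to\theta_0+1/\theta_0$.

\emph{Correlation.} Fix $1<\theta_0<\liminf\theta$ and a finite partition of $\R$. Let $A$ be the conditional expectation of $W$ given the cell of each entry. Its entries are bounded, and their variance $\sigma^2\le1$ can be made arbitrarily close to one. Put $H_A=(AA^\top-\sigma^2KI)/\sqrt P$, and let $v$ be a leading unit eigenvector of $H_A+\theta_0xx^\top$. By the bounded case, its eigenvalue tends to $\theta_0+\sigma^4/\theta_0$. Choose the partition so that this exceeds $2$.

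Given the cells, $v$ is fixed, and $R=W-A$ has independent centered entries with bounded fourth moments. In
\[
\|W^\top v\|^2=\|A^\top v\|^2+2v^\top RA^\top v+\|R^\top v\|^2,
\]
the last two terms have conditional variance $O(K)$ w.h.p. Their conditional means are $0$ and $(1-\sigma^2)K+\OP(\sqrt{K\log N})$, by Hoeffding's inequality for the row sums of the conditional variances. Hence $v^\top Hv=v^\top H_Av+\oP(1)$.

We also have $x^\top Hx=\oP(1)$. Testing $M$ on $v$ when $\theta\le3$, and on $x$ otherwise, shows that for some $c>0$, w.h.p.,
\begin{equation}\label{eq:outlier}
\mu:=\lambda_{\max}(M)\ge2+2c\theta,\qquad \lambda_{\max}(H)\le2+c .
\end{equation}
Since $\mu\le2+\theta\langle u,x\rangle^2+\oP(\theta)$, it follows that $\langle u,x\rangle^2\ge c$ w.h.p.

\emph{Delocalization.} On \eqref{eq:outlier}, the matrix $G=(\mu-H)^{-1}$ has norm at most $1/(c\theta)$. The eigenvector equation gives $u=c_1Gx+c_2Gb$, with $|c_1|\le2\theta$ and $|c_2|\le1$ w.h.p. Since $\beta\gtrsim N^{1/4}$, \eqref{eq:norm} gives $[Gb]\le N^{1/4}\|Gb\|=\OP(1)$.

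Let $H^{(a)}$ and $x^{(a)}$ be obtained by deleting index $a$. Let $h_a$ be column $a$ of $H$ without its diagonal entry. Schur's formula gives
\[
(Gx)(a)=G_{aa}\bigl(x(a)+h_a^\top(\mu-H^{(a)})^{-1}x^{(a)}\bigr).
\]
By \eqref{eq:outlier} and interlacing, the second term in parentheses has modulus at most
\[
\zeta(a)=\one\{\lambda_{\max}(H^{(a)})\le2+c\}\int_{2+2c}^\infty\bigl|h_a^\top(z-H^{(a)})^{-2}x^{(a)}\bigr|\,dz .
\]
Now $h_a=W^{(a)}w_a/\sqrt P$, where row $w_a$ is independent of the matrix $W^{(a)}$ of the other rows. On the indicated event, $\|W^{(a)}\|\le C\sqrt K$. The inequalities of Rosenthal and Minkowski give $\|\zeta(a)\|_{L^4}\le CN^{-1/2}$. Therefore $[\zeta]\le N^{1/4}\|\zeta\|_4=\OP(1)$, and $[c_1Gx]\le(2/c)(1+[\zeta])=\OP(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:gram}}\label{app:thmgram}

Propositions~\ref{prop:event} and~\ref{prop:deloc} give $\max_i\|Z_i(U_0)\|=\OP(1)$. The signal part of $T_i(U_0)$ has norm of order $\beta$, so $\delta(U_1)=\OP(1/\beta)$.

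Apply Theorem~\ref{thm:local} with $p=4$ and start $X$. Since $\beta\gtrsim N^{(d-2)/4}$, the radius $r$ is bounded below, and $N^{1/4}\dist(U_1,U_\star)=\OP(1)$. Iterating part (c) proves both displayed bounds.

Next split $W$ into a bounded centered part and a centered remainder whose entries have arbitrarily small $L^4$ norm $\kappa'$. The first part has injective norm $\OP(\sqrt N)$. By Proposition~\ref{prop:event} and \eqref{eq:norm}, the second has injective norm at most $LN^{d/4}$ with probability at least $1-C\kappa'/L$. Hence $\|Z\|_\inj=\oP(N^{(d-2)/4})=\oP(\beta)$.

Any maximizer $V$ satisfies $\beta\prod_i|\langle v_i,x_i\rangle|\ge\beta-2\|Z\|_\inj$, so $\delta(V)=\oP(1)$. A maximizer is a fixed point of $\cA$, and part (c) forces $V=U_\star$. \qed

\subsection{Proof of Lemma~\ref{lem:wishart}}\label{app:wishart}

Let $H$ be $M$ without its first row and column, with eigenvalues $h_1>\dots>h_{n-1}$.

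\emph{Step 1: the spectrum of $H$.} Let $\nu$ be the Marchenko--Pastur law of ratio $(n-1)/K=O(1/N)$, centered and scaled in the same way as $H$. Let $E$ be its right edge, and define $\bar h_k$ by $\nu([\bar h_k,\infty))=k/(n-1)$. Its explicit density and Stieltjes transform give, for $E\le z\le E+1$,
\[
E=2+O(N^{-1/2}),\quad E-\bar h_k\asymp(k/N)^{2/3},\quad
\int\frac{d\nu(h)}{z-h}=1+O\bigl(N^{-1/2}+\sqrt{z-E}\bigr).
\]
The rigidity theorem \cite[Theorem 2.10]{BEKYY} applies because $\log K\asymp\log n$ and the ratio stays away from one. It gives $\max_k|h_k-\bar h_k|=\tO(N^{-2/3})$.

Fix a small $\varepsilon>0$. Put $z_0=E+N^{-2/3+\varepsilon}$ and $\Sigma(z)=n^{-1}\sum_{k\ge2}(z-h_k)^{-1}$. Condition on values of $(h_k)_{k\ge2}$ with $|h_k-\bar h_k|\le N^{-2/3+\varepsilon/2}$. Replacing $h_k$ by $\bar h_k$, and then the sum by an integral, gives $\Sigma(z_0)=1+O(N^{-1/3+\varepsilon})$.

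By the joint density of Wishart eigenvalues, the conditional density $f$ of $h_1$ on $(h_2,\infty)$ is proportional to
\[
(K+\sqrt Pz)^{(K-n)/2}e^{-\sqrt Pz/2}\prod_{k\ge2}(z-h_k).
\]
For $h_2<z<z_0$ we therefore have
\[
(\log f)'(z)=n\Sigma(z)-n+O(\sqrt N)\ge-CN^{2/3+\varepsilon}.
\]
So within this interval, $f$ decreases by at most a constant factor over a distance $N^{-2/3-\varepsilon}$. As $f$ integrates to one, $f\le CN^{2/3+\varepsilon}$ on the first half of the interval. Hence $h_1-h_2\ge N^{-2/3-2\varepsilon}$ w.h.p.

Use this gap for $k\le N^\varepsilon$ and rigidity for larger $k$. Since $\varepsilon$ is arbitrary, we obtain the first estimate in
\begin{equation}\label{eq:edge}
\sum_{k\ge2}(h_1-h_k)^{-2}=\tO(N^{4/3}),\qquad \Sigma(h_1)=1+\tO(N^{-1/3}).
\end{equation}
The second follows from the first by comparing $\Sigma(h_1)$ with $\Sigma(z_0)$.

\emph{Step 2: the eigenvalue equation.} We have $M_{11}=\vartheta+\OP(N^{-1/2})$. In the eigenbasis of $H$, the rest of the first column has coordinates $b_k$ with
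\[
b_k^2=g_k^2(K+\sqrt Ph_k)/P=(1+\OP(N^{-1/2}))\,g_k^2/n,
\]
uniformly in $k$. Given $H$, the $g_k$ are i.i.d.\ standard normal. Define
\[
\varphi(z)=z-M_{11}-\sum_{k\ge2}\frac{b_k^2}{z-h_k}.
\]
Almost surely $\mu_1>h_1>\mu_2>h_2$, and both $\mu_1$ and $\mu_2$ solve $\varphi(z)=b_1^2/(z-h_1)$. By \eqref{eq:edge} and the conditional inequalities of Chebyshev and Markov,
\[
\varphi(h_1)=1-\vartheta+\tO(N^{-1/3}),\qquad
D:=1+4\sum_{k\ge2}\frac{b_k^2}{(h_1-h_k)^2}=\tO(N^{1/3}).
\]
Also $0<\varphi'(z)\le D$ for $z\ge(h_1+h_2)/2$.

\emph{Step 3: the gaps.} If $\mu_2\le(h_1+h_2)/2$, then $\mu_1-\mu_2\ge(h_1-h_2)/2$. Otherwise,
\[
D(\mu_1-\mu_2)\ge\varphi(\mu_1)-\varphi(\mu_2)\ge\frac{b_1^2}{\mu_1-\mu_2},
\]
so $(\mu_1-\mu_2)^{-2}\le D/b_1^2=\tO(N^{4/3})$. For $k\ge3$, interlacing gives $\mu_1-\mu_k\ge h_1-h_{k-1}$. None of these bounds involves $\vartheta$, and together they prove the estimate for $Q(M)$.

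\emph{Step 4: the overlap.} The eigenvector equation gives $u(1)^{-2}=\varphi'(\mu_1)+\varphi(\mu_1)^2/b_1^2$. Moreover $\varphi(\mu_1)\ge\varphi(h_1)_+$, and
\[
\bigl(\varphi(\mu_1)-\varphi(h_1)_+\bigr)^2\le\varphi(\mu_1)\bigl(\varphi(\mu_1)-\varphi(h_1)\bigr)\le\varphi(\mu_1)D(\mu_1-h_1)=Db_1^2 .
\]
Hence $1/|u(1)|$ differs from $\varphi(h_1)_+/|b_1|$ by at most $2\sqrt D$. The claim follows with $g=g_1$. \qed

\subsection{Proof of Proposition~\ref{prop:couple}}\label{app:couple}

By rotation invariance, take $x_i=e_1$. We resample the Gram matrices one mode at a time.

\emph{Step 1: the construction.} Let $Y^0=\lambda e_1^{\otimes d}+\widetilde W$. Let $S_1,\dots,S_d$ be independent standard Wishart matrices, independent of $\widetilde W$, where $S_i$ has size $n_i$ and $P/n_i-1$ degrees of freedom. Let $\tilde u_i$ be the leading unit eigenvector of $(\lambda^2+n_i)e_1e_1^\top+S_i$, with positive first coordinate. Lemma~\ref{lem:wishart}, with $\vartheta=\theta+O(N^{-1/2})$, proves \eqref{eq:c3}.

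Suppose $Y^{i-1}$ has been built from $Y^0,S_1,\dots,S_{i-1}$ and has the law of $Y^0$. Write its mode-$i$ unfolding as $(y\ \ B)$, where $y$ is the column containing the spike. Factor $B=R\Omega$, where $R$ is lower triangular with positive diagonal and $\Omega$ has orthonormal rows. By Bartlett's decomposition, $y$, $R$ and $\Omega$ are independent. The entries of $R$ are independent, standard normal below the diagonal and $\chi$-distributed on it.

Let $O$ be the rotation in the plane of $e_1$ and $y$ that takes $e_1$ to $y/\|y\|$. Let $R'$ be the Cholesky factor of $OS_iO^\top$. Then $R'$ has the law of $R$ and is independent of $Y^{i-1}$. Define $Y^i$ by the unfolding $(y\ \ R'\Omega)$. It again has the law of $Y^0$. The observed tensor is $Y=Y^d$.

\emph{Step 2: the tensor changes little.} The unfolding of $Y^i-Y^{i-1}$ is $(R'-R)R^{-1}(0\ \ B)$. By \eqref{eq:latala}, $\|R'-R\|=\OP(\sqrt N)$. The smallest singular value of $B$ is at least $cN^{(d-1)/2}$ outside probability $e^{-cN}$, so $\|R^{-1}\|\le CN^{-(d-1)/2}$ there. The tensor with unfolding $(0\ \ B)$ has injective norm $\OP(\sqrt N)$. Therefore $\|Y^i-Y^{i-1}\|_\inj=\OP(N^{(3-d)/2})$, which proves \eqref{eq:c1}.

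\emph{Step 3: the resampled mode.} The mode-$i$ Gram matrix of $Y^i$ is $O(\|y\|^2e_1e_1^\top+S_i)O^\top$, and
\[
(\|y\|^2-\lambda^2-n_i)/\sqrt P=\OP(N^{-3/4}).
\]
If a perturbation $\Delta$ has norm at most a quarter of the top eigengap, it moves the leading eigenvector $u$ by at most $C\|\Delta u\|$ divided by that gap. By Lemma~\ref{lem:wishart}, the inverse gap is $\tO(N^{2/3})$. So replacing $\lambda^2+n_i$ by $\|y\|^2$ moves $\tilde u_i$ by $\tO(N^{-1/12})\tilde\gamma_i$.

The angle of $O$ is $\OP(\sqrt N/\lambda)=\OP(N^{-1/4})$. The vector $\tilde u_i$ is independent of $y$, and its law is invariant under rotations fixing $e_1$. Its projection on the plane of rotation thus has norm at most $\tilde\gamma_i+\OP(N^{-1/2})$. Altogether, up to sign, the leading mode-$i$ eigenvector of $Y^i$ is within
\begin{equation}\label{eq:own}
\tO(N^{-1/12})\tilde\gamma_i+\OP(N^{-3/4})
\end{equation}
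of $\tilde u_i$.

\emph{Step 4: the other modes.} We claim that step $i$ moves the leading mode-$j$ eigenvector by $\tO(N^{-1/3})$, up to sign, for each $j\ne i$. Together with \eqref{eq:own}, this proves \eqref{eq:c2}.

Fix $y$ and $\Omega$. Regard $\bar Y=Y^{i-1}$ and $M=\bar Y_{(j)}\bar Y_{(j)}^\top/\sqrt P$ as functions of $R$. For a unit vector $f\in\R^{n_j}$, let $\bar Y^f$ be the $n_i\times P/(n_in_j)$ matrix obtained by contracting mode $j$ with $f$. Define $B^f$ and $\Omega^f$ likewise, from the tensors with unfoldings $(0\ \ B)$ and $(0\ \ \Omega)$.

We have $f^\top Mf'=\langle\bar Y^f,\bar Y^{f'}\rangle/\sqrt P$ and $d\bar Y^f=(dR)\,\Omega^f$. So, for all unit $f,f'$,
\[
\|\nabla_R(f^\top Mf')\|_F\le D_*:=2P^{-1/2}\,\|\bar Y_{(j)}\|\,\sup_f\|\Omega^f\| .
\]
The $L^4$ norm of $\|\bar Y_{(j)}\|$ is $O(N^{(d-1)/2})$, and $\|\Omega^f\|\le1$ always. The sub-Gaussian bound for order-three arrays gives $\sup_f\|B^f\|\le CN^{(d-2)/2}$ outside probability $e^{-cN}$. Since $\Omega^f=R^{-1}B^f$, we get $\sup_f\|\Omega^f\|\le CN^{-1/2}$ outside probability $2e^{-cN}$. Consequently $\E D_*^2\le CN^{-2}$.

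Let $u,f_2,f_3,\dots$ be orthonormal eigenvectors of $M$. Where the top eigenvalue is simple,
\[
du=\sum_{k\ge2}\frac{f_k^\top(dM)u}{\mu_1-\mu_k}f_k,\qquad
dQ=-2\sum_{k\ge2}\frac{u^\top(dM)u-f_k^\top(dM)f_k}{(\mu_1-\mu_k)^3}.
\]
Hence $\|\nabla_R(uu^\top)\|_F^2\le2QD_*^2$ and $\|\nabla_RQ\|_F\le4Q^{3/2}D_*$.

Put $\Gamma=N^{4/3+\varepsilon}$ and $\Psi(R)=\chi(Q/\Gamma)\,uu^\top$, where the smooth cutoff $\chi$ equals one on $[0,1]$ and vanishes on $[2,\infty]$. Then $\Psi$ is smooth, and $\|\nabla_R\Psi\|_F^2\le C\Gamma D_*^2$. The law of $R$ satisfies the Poincar\'e inequality with constant one, because $R$ is distributed as a $1$-Lipschitz image of a standard Gaussian vector. Therefore
\[
\E\|\Psi(R)-\Psi(R')\|_F^2\le C\Gamma\,\E D_*^2\le CN^{-2/3+\varepsilon}.
\]
Both $Y^{i-1}$ and $Y^i$ have the law of $Y^0$. Conditionally on the spiked column, the mode-$j$ Gram matrix of such a tensor is a rotated and shifted copy of the matrix in Lemma~\ref{lem:wishart}. So both cutoffs equal one w.h.p. Markov's inequality proves the claim. \qed

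\subsection{Proof of Theorem~\ref{thm:window}}\label{app:window}

Take $x_i=e_1$ and use the coupling of Proposition~\ref{prop:couple}. Here $\lambda\asymp N^{d/4}$. We may assume \eqref{eq:c2}, $\|W\|_\inj\le C\sqrt N$ and $\|W-\widetilde W\|_\inj\le\log N$.

\emph{Step 1: a reference orbit.} Fix $\tau\in\{0,1,\dots,\infty\}$, independent of $N$. The reference orbit contains the signal only before time $\tau$. Set $w_{0,i}=\tilde u_i$, and for $t\le\log N$ put
\[
\xi_{t,i}=\widetilde W_i(w_t),\qquad
y_{t,i}=\one\{t<\tau\}\,\lambda\prod_{j\ne i}w_{t,j}(1)\,e_1+\xi_{t,i}.
\]
Let $w_{t+1,i}$ be the normalized projection of $y_{t,i}$ onto $\{w_{0,i},\dots,w_{t,i}\}^\perp$.

Step $t$ reveals the projection of $\widetilde W$ on the subspace
\[
\sum_iw_{t,1}\otimes\cdots\otimes\R^{n_i}\otimes\cdots\otimes w_{t,d},
\]
which is determined by the past. Subspaces from different times are orthogonal: since $d\ge3$, any two of their summands have orthogonal vectors in some mode. The start is independent of $\widetilde W$, so each $\xi_{t,i}$ is standard Gaussian given the past. Thus w.h.p., for all $i$ and all $t'\le t\le\log N$,
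\begin{equation}\label{eq:fresh}
\bigl|\|\xi_{t,i}\|-\sqrt{n_i}\bigr|\le\log N,\qquad |\xi_{t,i}(1)|\le\log N,\qquad |\langle\xi_{t,i},w_{t',i}\rangle|\le\log N.
\end{equation}

Put $m_{t,i}=n_i^{1/4}w_{t,i}(1)$. For a constant $A$, call $t$ \emph{$A$-bounded} if $|m_{t',j}|\le A$ for all $j$ and all $t'\le t$. At such a time, the signal term in $y_{t,i}$ has norm $O(N^{1/4})$, and its inner product with each $w_{t',i}$ is $O(1)$. By \eqref{eq:fresh}, $\|y_{t,i}\|=\sqrt{n_i}+O(\log N)$, and the projection removes a vector of norm $O(\log^2N)$. Hence
\begin{equation}\label{eq:pseudo}
y_{t,i}=\sqrt{n_i}\,w_{t+1,i}+O(\log^2N)\qquad\text{if $t$ is $A$-bounded or $t\ge\tau$.}
\end{equation}
For $A$-bounded $t<\tau$, take first coordinates and use $\lambda=\sqrt\theta P^{1/4}$. This gives
\begin{equation}\label{eq:rec}
m_{t+1,i}=\sqrt\theta\prod_{j\ne i}m_{t,j}+O(N^{-1/4}\log^2N).
\end{equation}

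\emph{Step 2: tracking.} Let $\Delta_t=\max_i\|u_{t,i}-w_{t,i}\|$. Suppose $t<\tau$ is $A$-bounded and $\Delta_t\le N^{-1/4}$. By multilinearity,
\[
\|Y_i(U_t)-y_{t,i}\|\le C\lambda N^{-(d-2)/4}\Delta_t+C\sqrt N\Delta_t+\log N .
\]
With \eqref{eq:pseudo}, this gives $\Delta_{t+1}\le C_A(\Delta_t+N^{-1/2}\log^2N)$. By \eqref{eq:c2}, $\Delta_0\le C_AN^{-3/10}$. By induction, for $A$-bounded $t<\tau$ with $t\le t_N=o(\log N)$,
\begin{equation}\label{eq:track}
\Delta_{t+1}\le N^{-3/10+o(1)}=o(N^{-1/4}).
\end{equation}

\emph{Step 3: escape.} We show that, for a large constant $K_0$ independent of $A$ and $\tau$, the event in \eqref{eq:success} occurs up to probability $o(1)$ whenever $\tau<\infty$ and
\begin{equation}\label{eq:escape}
|u_{\tau,i}(1)|\ge K_0N^{-1/4},\qquad \|u_{\tau,i}-w_{\tau,i}\|\le|u_{\tau,i}(1)|\qquad\text{for all }i.
\end{equation}
Put $v_{t,i}=u_{t,i}/u_{t,i}(1)$. We prove by induction on $t\ge\tau$, up to time $\log N$, that
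\[
v_{t,i}=c_{t,i}w_{t,i}+r_{t,i},\qquad \|r_{t,i}\|\le2,\qquad |c_{t,i}|\le\eta_tN^{1/4},
\]
where $\eta_\tau=1/K_0$ and $\eta_{t+1}=\eta_t^{3/2}$. At $t=\tau$ this follows from \eqref{eq:escape}. Given the statement at time $t$, multilinearity yields
\[
W_i(V_t)=\Bigl(\prod_{j\ne i}c_{t,j}\Bigr)W_i(w_t)+O\bigl(\sqrt N(\eta_tN^{1/4}+2)^{d-2}\bigr).
\]
By \eqref{eq:pseudo}, $W_i(w_t)=\sqrt{n_i}\,w_{t+1,i}+O(\log^2N)$. Therefore $Y_i(V_t)/\lambda=e_1+c'w_{t+1,i}+r'$, with
\[
|c'|\le C\eta_t^{d-1}N^{1/4},\qquad \|r'\|\le C(\eta_t+2N^{-1/4})^{d-2}+o(1)\le\tfrac1{10}.
\]
By \eqref{eq:fresh} and \eqref{eq:pseudo}, $w_{t+1,i}(1)=O(N^{-1/2}\log^2N)$. So the first coordinate of $Y_i(V_t)/\lambda$ lies in $[4/5,6/5]$. Dividing by it completes the induction for large $K_0$, since $d-1\ge2$.

As $1/\log(3/2)<3$, we have $\eta_tN^{1/4}\le1$ at some time $t\le3\log\log N-1$, for large $N$. Then $\|v_{t,i}\|\le3$, so all overlaps are at least $1/3$ in modulus. Since $\|Z\|_\inj\le C$, the next sweep has error at most $C/\beta$, and by induction so do all later sweeps. Theorem~\ref{thm:local}(c), with $p=4$ and arbitrarily small $\varepsilon$, gives convergence to $U_\star$.

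\emph{Step 4: the three regimes.} By \eqref{eq:c3},
\[
1/m_{0,i}=n_i^{1/4}(1-\theta)_+/|g_i|+\oP(1).
\]
If $s=0$, then every $m_{0,i}$ tends to infinity in probability. By \eqref{eq:c2}, condition \eqref{eq:escape} holds w.h.p.\ with $\tau=0$.

If $s=\infty$, then every $m_{0,i}$ tends to zero in probability. Take $\tau=\infty$. Since $\theta<1$ eventually, \eqref{eq:rec} preserves the condition $\max_i|m_{t,i}|\le1/2$. Together with \eqref{eq:track}, this gives the event in \eqref{eq:failure} w.h.p.

Finally let $0<s<\infty$, so that $\theta\to1$ from below. The variables $\ell_i=\log m_{0,i}$ are tight, and their average $\bar\ell$ satisfies
\[
d\,\bar\ell=\log\bigl(|g_1\cdots g_d|/s^d\bigr)+\oP(1).
\]
Given $\varepsilon>0$, choose $A_0$ so that $\max_i|\ell_i|\le A_0$ and $|\bar\ell|\ge1/A_0$ with probability at least $1-\varepsilon$ for large $N$. Work on this event. The exact recursion $\bar m_{t+1,i}=\prod_{j\ne i}\bar m_{t,j}$ with $\bar m_0=m_0$ has the solution
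\[
\log\bar m_{t,i}=(d-1)^t\bar\ell+(-1)^t(\ell_i-\bar\ell).
\]
So there is a deterministic time $\tau_0$ at which all $\bar m_{\tau_0,i}\ge3K_0$ if $\bar\ell>0$, and all $\bar m_{\tau_0,i}\le1/4$ if $\bar\ell<0$. Up to that time the solution is bounded by a constant. By \eqref{eq:rec}, $m_t=\bar m_t+o(1)$ for $t\le\tau_0$, provided $\tau\ge\tau_0$.

If $\bar\ell>0$, use the reference orbit with $\tau=\tau_0$. Then \eqref{eq:track} gives \eqref{eq:escape}, and Step 3 applies. If $\bar\ell<0$, use the reference orbit with $\tau=\infty$. From time $\tau_0$ on, $\max_i|m_{t,i}|\le1/2$, and \eqref{eq:track} gives the event in \eqref{eq:failure}.

Letting $\varepsilon\to0$, the probabilities in \eqref{eq:success} and \eqref{eq:failure} have lower limits at least $F_d(s)$ and $1-F_d(s)$. The two events are disjoint for large $N$, so both probabilities converge to these values. \qed

\begin{thebibliography}{99}\small

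\bibitem{AY} A.~Auddy and M.~Yuan. On estimating rank-one spiked tensors in the presence of heavy tailed errors. \emph{IEEE Trans. Inform. Theory} 68, 2022. arXiv:2107.09660.

\bibitem{BHH} G.~Ben Arous, D.~Z. Huang and J.~Huang. Long random matrices and tensor unfolding. \emph{Ann. Appl. Probab.} 33, 2023. arXiv:2110.10210.

\bibitem{BEKYY} A.~Bloemendal, L.~Erd\H{o}s, A.~Knowles, H.-T. Yau and J.~Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. \emph{Electron. J. Probab.} 19, 2014. arXiv:1308.5729.

\bibitem{BKYY} A.~Bloemendal, A.~Knowles, H.-T. Yau and J.~Yin. On the principal components of sample covariance matrices. \emph{Probab. Theory Related Fields} 164, 2016.

\bibitem{Bol} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.

\bibitem{CP} B.~B. Chen and G.~M. Pan. Convergence of the largest eigenvalue of normalized sample covariance matrices when $p$ and $n$ both tend to infinity with their ratio converging to zero. \emph{Bernoulli} 18, 2012.

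\bibitem{DDV} L.~De Lathauwer, B.~De Moor and J.~Vandewalle. On the best rank-1 and rank-$(R_1,\dots,R_N)$ approximation of higher-order tensors. \emph{SIAM J. Matrix Anal. Appl.} 21, 2000.

\bibitem{Fel} M.~J. Feldman. Spiked singular values and vectors under extreme aspect ratios. \emph{J. Multivariate Anal.} 196, 2023. Theorem numbering as in arXiv:2104.15127.

\bibitem{FD} M.~J. Feldman and D.~L. Donoho. Sharp recovery thresholds of tensor PCA spectral algorithms. \emph{NeurIPS}, 2023.

\bibitem{HHYC} J.~Huang, D.~Z. Huang, Q.~Yang and G.~Cheng. Power iteration for tensor PCA. \emph{J. Mach. Learn. Res.} 23, 2022.

\bibitem{KX} P.~K. Kothari and J.~Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. \emph{SODA}, 2026.

\bibitem{Lat} R.~Lata{\l}a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133, 2005.

\bibitem{Li} Z.~Li. A smooth computational transition in tensor PCA. arXiv:2509.09904, 2025.

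\bibitem{LP} K.~Lucca and L.~Pesenti. Norm bounds for sparse random tensors and spectral gap of random hypergraphs. arXiv:2607.07308, 2026.

\bibitem{MWCC} C.~Ma, K.~Wang, Y.~Chi and Y.~Chen. Implicit regularization in nonconvex statistical estimation. \emph{Found. Comput. Math.} 20, 2020.

\bibitem{MR} A.~Montanari and E.~Richard. A statistical model for tensor PCA. \emph{NeurIPS}, 2014.

\bibitem{TS} R.~Tomioka and T.~Suzuki. Spectral norm of random tensors. arXiv:1407.1870, 2014.

\bibitem{WZ} Y.~Wu and K.~Zhou. Sharp analysis of power iteration for tensor PCA. \emph{J. Mach. Learn. Res.} 25, 2024.

\bibitem{XZ} Y.~Xiang and Z.~Zhang. Finite-iteration local dynamics and warm starts for alternating power iteration in spiked tensor PCA. arXiv preprint, June 2026.

\bibitem{ZB} Y.~Zhong and N.~Boumal. Near-optimal bounds for phase synchronization. \emph{SIAM J. Optim.} 28, 2018.

\end{thebibliography}

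\end{document}
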